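\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathbf{J}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the limit law for the dynamics of an asymmetric neural network}
\author{Claude}
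\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear dynamics of $n$ inhibitory and excitatory neurons
coupled by a Gaussian Rajan--Abbott matrix with zero row sums. Feng,
Shcherbina and Tirozzi found the limiting distribution of the potentials
generated by the random part of this matrix. We give a short self-contained
proof of their theorem. The initial potentials are independent of each other
and of the matrix, with one fixed law in each population, and only two finite
moments are needed instead of eight. The same argument gives the limit law of
the synchronized part of the motion.
\end{abstract}

\section{Introduction}

A basic model for the potentials of $n$ randomly connected neurons is the
linear system
\begin{equation}\label{full}
\x'=-\kappa\x+\J'\x
\end{equation}
with a random matrix $\J'$. The question of its stability for large $n$ goes
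back to May \cite{May}, and an early Gaussian limit theorem for systems of
this kind is due to Geman and Hwang \cite{GH}. Feng, Shcherbina and Tirozzi
\cite{FST1} approached stability through the fraction of the potentials lying
below a given level. In \cite{FST2} they treated the matrix $\J'=\J+a\M$ of
Rajan and Abbott \cite{RA}. Here $\M$ is non-random and has rank one, while
$\J$ is Gaussian, has zero row sums, and has one variance parameter for the
inhibitory columns and another for the excitatory ones. Their main theorem
says that, as $n\to\infty$, the flow $e^{t\J}$ convolves the initial
distribution of the potentials with a normal law of explicit variance.

The proof in \cite{FST2} is a cavity argument. One and then two neurons are
removed, the errors are controlled by a large deviation bound for $\|\J\|$,
self-averaging is proved for a correlation function and for a Stieltjes
transform, and the variance is found from an integral equation. Other methods
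have since been applied to related models. For bounded i.i.d.\ couplings and
bounded initial data, Faugeras, Soret and Tanr\'e \cite{FaST} expand $e^{t\J}$
and compute the joint moments of the terms by counting graphs. They identify
the limit as a power series with independent Gaussian coefficients
\cite[Remark 3.10]{FaST}. For Gaussian couplings there is the conditioning
method of Bolthausen \cite{Bo} and of Bayati and Montanari \cite{BM}.
MacLaurin and Vilanova \cite{MV} apply Gaussian conditioning to an Euler
scheme for an asymmetric spherical model, and then remove the discretization
with the help of a bound on the norm of the matrix.

In this paper we start from independent standard Gaussian vectors
$\g_1,\g_2,\dots$ and build $\J$ out of them, in such a way that $\J^k\x(0)$
is exactly a linear combination of $\g_1,\dots,\g_k$. The coefficients are
read off from one $k\times k$ matrix, which tends to a multiple of the shift
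by the law of large numbers. Hence
\[
e^{t\J}\x(0)\approx\x(0)+\sum_{k\ge1}\frac{a_kt^k}{k!}\,\g_k
\]
with explicit constants $a_k$. The coordinates of the right hand side are
independent, so the normal law, its variance and the self-averaging are all
seen at once.

The construction has known ancestors. Generating a Gaussian matrix along
adaptively chosen orthonormal directions is the form of the conditioning
method used by Lu \cite{Lu}. Reeves \cite{Re} takes these directions from a
Gaussian comparison process, as we do, in order to couple finitely many steps
of an iteration. Our Lemma \ref{lem:1} is a version of these constructions,
and we include its proof. The convergence of the corner of the Hessenberg form
of a Ginibre matrix to the shift is used by Chen, Greenbaum and Trogdon
\cite[Section 4]{CGT}; the symmetric analogue goes back to Trotter \cite{Tr}.

The simplification comes from writing the Hessenberg form in terms of the
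Gaussian vectors themselves, and not in an orthonormal basis. This keeps the
individual neurons visible, and it does not need invariance under all
orthogonal conjugations, which $\J$ lacks. Moreover, the same $k\times k$
matrix bounds the $k$-th term of the exponential series uniformly in $n$, by
one moment of a $\chi^2$ variable. So we need no estimate of $\|\J\|$, no
discretization of time, no counting of graphs and no equation for the
covariance. The approximation holds along every non-random direction. The
coordinate directions give the main theorem of \cite{FST2}, and the direction
of the rows of $\M$ gives their second theorem, with two corrections explained
in Remark \ref{rem:1}.

\section{Notations and formulations of the results}

Fix $0<f<1$. The neurons $i\le[fn]$ are inhibitory and the remaining ones are
excitatory. Each of the quantities $\sigma_i,\mu_i,c_i,\nu_i,\sigma_i^{(0)}$
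below takes one value, marked by $I$, on the first group and another, marked
by $E$, on the second. We write $(\cdot,\cdot)$ and $|\cdot|$ for the
Euclidean scalar product and norm, $\be_i$ for the coordinate vectors, and
$\bu=(1,\dots,1)$.

Let $\sigma_I,\sigma_E>0$. Take independent centered Gaussian variables
$W_{ij}$, $1\le i,j\le n$, with variances $\sigma_j$, condition them on
$\W\bu=0$, and put
\begin{equation}\label{J}
\J=n^{-1/2}\W.
\end{equation}
The initial conditions are
\begin{equation}\label{init}
x_i(0)=c_i+\xi_i,\qquad E\{\xi_i\}=0,\qquad
E\{\xi_i^2\}=\sigma_i^{(0)}<\infty,
\end{equation}
where the $\xi_i$ are independent of each other and of $\J$, and $\xi_i$ has
law $\nu_i$. The data $\sigma_I,\sigma_E,c_I,c_E,\nu_I,\nu_E$ do not depend on
$n$.

The non-random part of the interaction is $\M\y=(\m,\y)\bu$, where
\[
m_i=n^{-1/2}\mu_i,\qquad
\mu_I=-\sqrt{\frac{n-[fn]}{[fn]}},\qquad
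\mu_E=\sqrt{\frac{[fn]}{n-[fn]}},
\]
so that $|\m|=1$ and $(\m,\bu)=0$. From now on we write
\begin{equation}\label{xw}
\x(t)=e^{t\J}\x(0),\qquad w_n(t)=\int_0^t(\m,\x(s))\,ds.
\end{equation}
Since $\J\bu=\M\bu=0$, differentiation shows that the solution of (\ref{full})
with $\J'=\J+a\M$ is $e^{-\kappa t}(\x(t)+aw_n(t)\bu)$. Thus $w_n$ describes a
motion common to all the neurons. The rest of the motion is described by the
counting function
\[
\N_n(\lambda,t)=n^{-1}\sharp\{i:\ x_i(t)\le\lambda\}.
\]
Set
\begin{align}
\sigma_*&=f\sigma_I+(1-f)\sigma_E,\notag\\
A&=\sigma_*^{-1}\sigma_I\sigma_Ef(1-f)(c_I-c_E)^2
 +f\sigma_I\sigma_I^{(0)}+(1-f)\sigma_E\sigma_E^{(0)},\label{A}\\
\tilde\sigma(t)&=A\sum_{k=1}^\infty\frac{\sigma_*^{k-1}t^{2k}}{(k!)^2}.\notag
\end{align}

\begin{theorem}\label{thm:1}
Let $\J$ and $\x(0)$ be as in (\ref{J}) and (\ref{init}). For every $t>0$ and
every real $\lambda$,
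\begin{equation}\label{limit}
\lim_{n\to\infty}\N_n(\lambda,t)=f\N_I(\lambda,t)+(1-f)\N_E(\lambda,t)
\end{equation}
in probability and in $L^2$. Here $\N_I(\cdot,t)$ is the distribution function
of the convolution of $\nu_I$ with the normal law of mean $c_I$ and variance
$\tilde\sigma(t)$, and $\N_E(\cdot,t)$ is defined in the same way from $\nu_E$
and $c_E$.
\end{theorem}

This is Theorem 1 of \cite{FST2}, with the mode of convergence proved there
and without the assumption $E\{\xi_i^8\}\le C$.

\begin{theorem}\label{thm:2}
Under the same assumptions let $\bc=(c_1,\dots,c_n)$ and
\[
b_n=(\m,\bc)=(c_E-c_I)\sqrt{[fn](n-[fn])/n},\qquad
\sigma_y=(1-f)\sigma_I^{(0)}+f\sigma_E^{(0)}.
\]
For every fixed $t>0$, as $n\to\infty$,
\begin{equation}\label{mean}
E\{w_n(t)\}=tb_n+o(1)=n^{1/2}t\,(fc_I\mu_I+(1-f)c_E\mu_E)+o(1).
\end{equation}
The variables $w_n(t)-tb_n$ and $w_n'(t)-b_n$ converge in distribution to
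centered Gaussian variables whose variances are, respectively,
\begin{equation}\label{vars}
t^2\sigma_y+A\sum_{k=1}^\infty\frac{\sigma_*^{k-1}t^{2k+2}}{((k+1)!)^2}
\qquad\text{and}\qquad \sigma_y+\tilde\sigma(t).
\end{equation}
In particular, $E\{w_n(t)\}$ is of order $\sqrt n$ if $c_I\ne c_E$, and no
centering is needed if $c_I=c_E$.
\end{theorem}

\begin{remark}\label{rem:1}
Theorem 2 of \cite{FST2} assigns the variance $\sigma_y+\tilde\sigma(t)$ to
$w_n(t)$ when $c_I=c_E$. The computation given there concerns
$(\m,\x(t))=w_n'(t)$, so we state both limits. It also gives (\ref{mean})
without the term $o(1)$, which cannot be dropped (see Remark \ref{rem:2}).
\end{remark}

\section{Proofs}

Limits are taken as $n\to\infty$, and limits of random variables are in
probability unless we say otherwise. The letter $C$ denotes constants that
depend only on the fixed data of the model.

We begin with the law of $\J$. Let
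$\bD=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$, and let $\br$ be a centered
Gaussian vector with covariance $\bD$. The vector
$\br-(\br,\bu)\bD\bu/(\bD\bu,\bu)$ is uncorrelated with $(\br,\bu)$, hence
independent of it. Its law is therefore the law of $\br$ given $(\br,\bu)=0$,
and its covariance is $\Sigma=\bD-(\bD\bu)(\bD\bu)^T/(\bD\bu,\bu)$. So $\J$
has the law of $\bG\bB$, where $\bG$ has independent standard Gaussian entries
and $\bB=(\Sigma/n)^{1/2}$ is symmetric. With
$\sigma_+=\max\{\sigma_I,\sigma_E\}$ we have
\begin{equation}\label{B}
|\bB\y|^2=n^{-1}\sum_i\sigma_iy_i^2
-\frac{\big(n^{-1}\sum_i\sigma_iy_i\big)^2}{n^{-1}\sum_i\sigma_i}
\le\frac{\sigma_+}{n}|\y|^2 .
\end{equation}

Put $\g_0=\x(0)$, and let $\g_1,\g_2,\dots$ be standard Gaussian vectors in
$\mathbb{R}^n$, independent of each other and of $\g_0$. We apply the law of
large numbers to (\ref{B}) in each of the two populations. It gives
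\begin{equation}\label{lln}
|\bB\g_0|^2\to A,\qquad |\bB\g_l|^2\to\sigma_*\quad(l\ge1),
\end{equation}
because (\ref{A}) can be rewritten as
\[
A=f\sigma_I(c_I^2+\sigma_I^{(0)})+(1-f)\sigma_E(c_E^2+\sigma_E^{(0)})
-\sigma_*^{-1}\big(f\sigma_Ic_I+(1-f)\sigma_Ec_E\big)^2 .
\]

Let $\q_1,\dots,\q_n$ be the orthonormal basis obtained from
$\bB\g_0,\dots,\bB\g_{n-1}$ by the Gram--Schmidt procedure. If $\bB\g_{j-1}$
lies in the span of $\q_1,\dots,\q_{j-1}$, we use in its place the first
coordinate vector outside this span. Note that $\q_j$ depends only on
$\g_0,\dots,\g_{j-1}$.

\begin{lemma}\label{lem:1}
The matrix $\bG=\sum_{j=1}^n\g_j\q_j^T$ has independent standard Gaussian
entries and is independent of $\g_0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:1}.}
Let $\Theta$ be a non-random real $n\times n$ matrix. Since the $\q_j$ form an
orthonormal basis,
\[
\exp\Big\{i\Tr\Theta^T\bG+\tfrac12\Tr\Theta^T\Theta\Big\}
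=\prod_{j=1}^n\exp\Big\{i(\Theta\q_j,\g_j)+\tfrac12|\Theta\q_j|^2\Big\}.
\]
Integrate over $\g_n,\g_{n-1},\dots,\g_1$, in this order. The vector $\g_j$
enters neither $\q_j$ nor the first $j-1$ factors, so at each step the last
remaining factor integrates to $1$. Hence
$E\{\exp(i\Tr\Theta^T\bG)\mid\g_0\}=\exp(-\tfrac12\Tr\Theta^T\Theta)$, as
required. \hfill$\Box$

\medskip

Both theorems concern only the joint law of $\J$ and $\x(0)$, so we may take
$\J=\bG\bB$ with this $\bG$. Put $\q_j=0$ for $j>n$, and
$h_{jl}=(\q_j,\bB\g_l)$ for $j\ge1$, $l\ge0$. By construction
$h_{l+1,l}\ge0$, and $h_{jl}=0$ for $j>l+1$. Therefore, for all $l\ge0$,
\begin{equation}\label{hess}
\J\g_l=\sum_{j=1}^{l+1}h_{jl}\,\g_j,\qquad
\sum_{j=1}^{l+1}h_{jl}^2=|\bB\g_l|^2 .
\end{equation}
We compare $\x(t)$ with
\begin{equation}\label{z}
\z(t)=\x(0)+\sum_{k=1}^\infty\frac{a_kt^k}{k!}\,\g_k,\qquad
a_k=(A\sigma_*^{k-1})^{1/2}.
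\end{equation}
Since $E|\g_k|\le\sqrt n$, this power series almost surely converges for all
$t$.

\begin{lemma}\label{lem:2}
For every $T>0$ and every sequence of non-random unit vectors
$\bv=\bv_n\in\mathbb{R}^n$,
\[
E\Big\{\sup_{0\le t\le T}|(\bv,\x(t)-\z(t))|\Big\}\to0 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:2}.}
The expectation is at most
\begin{equation}\label{series}
\sum_{k=1}^\infty\frac{T^k}{k!}E|\Delta_k|,\qquad
\Delta_k=(\bv,\J^k\g_0-a_k\g_k).
\end{equation}
Fix $k$ and let $\bH=\{h_{jl}\}_{j,l=1}^k$. Applying (\ref{hess}) $k$ times,
we get
\[
\J^k\g_0=\sum_{j=1}^k\alpha_j\g_j,\qquad
\alpha=h_{10}\bH^{k-1}\be_1\in\mathbb{R}^k .
\]
Thus $\Delta_k=(\alpha-a_k\be_k,\gamma)$, where
$\gamma=((\bv,\g_1),\dots,(\bv,\g_k))$ is a standard Gaussian vector in
$\mathbb{R}^k$.

We first show that $\Delta_k\to0$. For $1\le j\le l$ the vector $\q_j$ is
independent of $\g_l$, so $E\{h_{jl}^2\}=E\{|\bB\q_j|^2\}\le\sigma_+/n$ by
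(\ref{B}). Then (\ref{lln}) and the second identity in (\ref{hess}) give
$h_{10}\to\sqrt A$ and $h_{l+1,l}\to\sqrt{\sigma_*}$ for $l\ge1$. In other
words, $\bH$ tends to $\sqrt{\sigma_*}$ times the shift
$\be_1\mapsto\be_2\mapsto\dots\mapsto\be_k\mapsto0$. Hence $\alpha\to a_k\be_k$
and $\Delta_k\to0$.

Next we bound $\Delta_k$ for all $n$ and $k$. Let
$Y=n^{-1}\sum_{l=1}^k|\g_l|^2$. By (\ref{hess}) and (\ref{B}),
$\|\bH\|^2\le\sum_{j,l=1}^kh_{jl}^2\le\sigma_+Y$, and so
\[
(\alpha,\gamma)^2\le h_{10}^2(\sigma_+Y)^{k-1}|\gamma|^2
\le h_{10}^2\,\sigma_+^{k-1}\big(Y^k+|\gamma|^{2k}\big).
\]
The factor $h_{10}^2=|\bB\g_0|^2$ is independent of $(Y,\gamma)$, and its mean
is at most $C$ by (\ref{B}). The variable $|\gamma|^2$ has the law $\chi_k^2$,
and $Y$ is an average of $n$ variables with this law. By convexity,
\[
E\{Y^k\}\le E\{|\gamma|^{2k}\}=k(k+2)\cdots(3k-2)\le(3k)^k .
\]
Consequently
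\begin{equation}\label{dom}
E\{\Delta_k^2\}\le2E\{(\alpha,\gamma)^2\}+2a_k^2\le(Ck)^k .
\end{equation}

For fixed $k$ the variable $\Delta_k$ tends to zero in probability and is
bounded in $L^2$, so $E|\Delta_k|\to0$. By (\ref{dom}) and $k!\ge(k/e)^k$, the
terms of (\ref{series}) are bounded by the summable sequence
$(eT\sqrt{C/k})^k$. The lemma follows by dominated convergence. \hfill$\Box$

\medskip

\noindent{\bf Proof of Theorem \ref{thm:1}.}
Denote by $F(\lambda)$ the right hand side of (\ref{limit}), and let
$F_n(\lambda)=n^{-1}\sharp\{i:z_i(t)\le\lambda\}$. By (\ref{z}) the $z_i(t)$
are independent, and $z_i(t)$ is the sum of $c_i+\xi_i$ and an independent
centered Gaussian variable of variance
$\sum_ka_k^2t^{2k}/(k!)^2=\tilde\sigma(t)$. So $F_n(\lambda)$ has variance at
most $1/n$ and its mean tends to $F(\lambda)$. Hence
$F_n(\lambda)\to F(\lambda)$ for every $\lambda$.

Let $\delta_n=n^{-1}\sum_i|x_i(t)-z_i(t)|$. Apply Lemma \ref{lem:2} with
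$\bv=\be_i$, where $i=i(n)$ maximizes $E|x_i(t)-z_i(t)|$. It gives
$E\{\delta_n\}\to0$. For $\e>0$, at most $n\delta_n/\e$ indices satisfy
$|x_i(t)-z_i(t)|>\e$, and therefore
\[
F_n(\lambda-\e)-\delta_n/\e\le\N_n(\lambda,t)\le F_n(\lambda+\e)+\delta_n/\e .
\]
If $A>0$, then $F$ is continuous, and we obtain (\ref{limit}) by letting
$n\to\infty$ and then $\e\to0$. If $A=0$, then $\x(0)=c_I\bu$ almost surely by
(\ref{A}). In this case $\x(t)=\x(0)=\z(t)$ and
$\N_n(\lambda,t)=F_n(\lambda)$. Finally, $0\le\N_n\le1$, so the convergence
holds also in $L^2$. \hfill$\Box$

\medskip

\noindent{\bf Proof of Theorem \ref{thm:2}.}
Let $\eta_n=\sum_im_i\xi_i$ and $\gamma_k=(\m,\g_k)$. Lemma \ref{lem:2} with
$\bv=\m$ gives
\begin{align*}
w_n'(t)&=b_n+\eta_n+\sum_{k=1}^\infty\frac{a_kt^k}{k!}\gamma_k+\rho_n(t),\\
w_n(t)&=tb_n+t\eta_n+\sum_{k=1}^\infty\frac{a_kt^{k+1}}{(k+1)!}\gamma_k
+\int_0^t\rho_n(s)\,ds,
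\end{align*}
where $E\{\sup_{0\le s\le t}|\rho_n(s)|\}\to0$. Taking expectations we get the
first equality in (\ref{mean}). The second holds because $|[fn]-fn|\le1$ and
$\mu_I,\mu_E$ are bounded.

The $\gamma_k$ are independent standard Gaussian variables, independent of
$\eta_n$. Since $f\mu_I^2\to1-f$ and $(1-f)\mu_E^2\to f$, the central limit
theorem in each population shows that $\eta_n$ converges in distribution to a
centered Gaussian variable of variance $\sigma_y$. Adding the variances we
obtain (\ref{vars}). \hfill$\Box$

\begin{remark}\label{rem:2}
By (\ref{dom}), the power series of $w_n(t)$ may be averaged term by term. We
have $E\{\J^2\}=E\{\bG\bB\bG\}\bB=\bB^2$. The vector $\bc-b_n\m$ is a multiple
of $\bu$, which spans the kernel of $\bB$. So the coefficient of $t^3$ in
$E\{w_n(t)\}$ equals $b_n|\bB\m|^2/6$, and it is not zero if $c_I\ne c_E$. In
that case $E\{w_n(t)\}$ is not linear in $t$ at finite $n$.
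\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} M. Bayati, A. Montanari, The dynamics of message passing on dense
graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory
{\bf 57} (2011), 764--785.

\bibitem{Bo} E. Bolthausen, An iterative construction of solutions of the TAP
equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys. {\bf 325}
(2014), 333--366.

\bibitem{CGT} T. Chen, A. Greenbaum, T. Trogdon, GMRES, pseudospectra, and
Crouzeix's conjecture for shifted and scaled Ginibre matrices,
arXiv:2303.02042.

\bibitem{FaST} O. Faugeras, \'E. Soret, E. Tanr\'e, Asymptotic behavior of a
network of neurons with random linear interactions, arXiv:2006.03083.

\bibitem{FST1} J. F. Feng, M. Shcherbina, B. Tirozzi, Dynamical behavior of a
large complex system, arXiv:math-ph/0612005.

\bibitem{FST2} J. F. Feng, M. Shcherbina, B. Tirozzi, Stability of the
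dynamics of an asymmetric neural network, arXiv:math-ph/0612006.

\bibitem{GH} S. Geman, C.-R. Hwang, A chaos hypothesis for some large systems
of random equations, Z. Wahrsch. Verw. Gebiete {\bf 60} (1982), 291--314.

\bibitem{Lu} Y. M. Lu, Householder Dice: a matrix-free algorithm for
simulating dynamics on Gaussian and random orthogonal ensembles,
arXiv:2101.07464.

\bibitem{MV} J. MacLaurin, P. Vilanova, An autonomous spectral representation
for fully asymmetric spherical Sherrington--Kirkpatrick dynamics,
arXiv:2610.39115.

\bibitem{May} R. M. May, Will a large complex system be stable?, Nature
{\bf 238} (1972), 413--414.

\bibitem{RA} K. Rajan, L. F. Abbott, Eigenvalue spectra of random matrices for
neural networks, Phys. Rev. Lett. {\bf 97} (2006), 188104.

\bibitem{Re} G. Reeves, Dimension-free bounds for generalized first-order
methods via Gaussian coupling, arXiv:2508.10782.

\bibitem{Tr} H. F. Trotter, Eigenvalue distributions of large Hermitian
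matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and
Szeg\H{o}, Adv. Math. {\bf 54} (1984), 67--82.

\end{thebibliography}

\end{document}
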